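# HOW MUCH WORSE THAN POOLING CAN SMOOTHING BE? EULER NUMBERS AND THE CATEGORICAL VARYING-COEFFICIENT MODEL

Claude

*Autonomous unpublished manuscript*

The kernel estimator of a categorical varying-coefficient model is usually read as a compromise between one pooled regression and a separate regression for each group. We ask whether it can nevertheless fit worse than the pooled regression, and by how much. For the standard product kernel on $r$ unordered covariates, we prove that its residual sum of squares is at most $E_r^2$ times the pooled one, where $E_r=1,1,2,5,16,61,\ldots$ counts the alternating permutations of $r$ objects. The bound holds for every data set and every bandwidth vector, and it applies equally to the in-sample squared bias. It is best possible when the numbers of regressors and levels are unrestricted. With at most $p$ regressors and $r\ge3$, the logarithm of the worst ratio is of order $\min\{r+\log p,\ r\log r\}$. As an application, we treat fixed designs with Gaussian errors and a polynomially bounded signal. If $E_r^2r\log N=o(p)$, Mallows' criterion with known variance selects asymptotically optimal bandwidths. So does cross-validation, for the leave-one-out loss, if the leverages stay away from one.

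*Key words and phrases.* Alternating permutations, bandwidth selection, discrete kernel, smoothing bias, varying-coefficient regression.

## 1. Introduction

Regression effects often differ across demographic groups, many of which are too small to support a regression of their own. The categorical varying-coefficient estimator of Li, Ouyang and Racine (2013) deals with this by letting each group borrow observations from the others, with one bandwidth for each grouping variable. Gao, Peng, Ren and Zhang (2017) combined it with variable selection in a study of body mass index (BMI) involving 48 regressors and 32 groups. When all bandwidths are zero, the groups are fitted separately. When all are one, the estimator is pooled ordinary least squares (OLS). One therefore expects intermediate bandwidths to fit at least as well as pooling does.

The existing theory does not say whether this is so. Both papers hold the numbers of regressors and groups fixed, so that every group is eventually large and has a well-conditioned design. In the BMI data, however, the smallest groups hold about 0.1% of 16,593 observations, far fewer than the number of regressors. The fit in such a group is an extrapolation from other groups, and the smoothing matrix is in general neither symmetric nor nonnegative.

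Several lines of work are related to this question. Kiefer and Racine (2009) interpreted discrete kernel smoothing as Bayesian shrinkage. With one covariate, our estimator is a matrix-weighted average of two OLS estimators, whose geometry goes back to Chamberlain and Leamer (1976), and that case of our result is elementary. Stone (1977) made $L^2$ boundedness a central condition for local averaging, and Buja, Hastie and Tibshirani (1989) discussed which linear smoothers are contractions. For local constant smoothers with positive definite kernels, the eigenvalues lie in $[0,1]$ [see Cornillon, Hengartner and Matzner-Løber (2014)], but the eigenvalues of a nonsymmetric matrix do not control a residual sum of squares. Huang and Chen (2008) obtained a nonnegative $R^2$ for local polynomials by using integrated local sums of squares instead. Finally, weighted least squares projections are bounded uniformly in the weights [Stewart (1989)], but the bound depends on the design and can be arbitrarily large. For several categorical covariates, we know of no earlier bound that is free of the design, the number of regressors and the numbers of levels.

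In this paper we address three issues: (1) how much worse than pooling the estimator can be; (2) how many regressors the worst behavior requires; and (3) what this implies for bandwidth selection in growing dimension. The first has an exact answer. With $r$ covariates, the supremum of the ratio of residual sums of squares over all data sets and bandwidths is $E_r^2$, the square of the $r$th Euler zigzag number. The expectation above is thus correct for one or two covariates and false for three or more. For the second, we determine the worst ratio with $p$ regressors up to a factor exponential in $r$. The third concerns a problem raised by Gao et al. (2017), Section 5. We answer it for fixed designs and Gaussian errors when $E_r^2r\log N=o(p)$, under the conditions of Appendix A.

Section 2 reviews the estimator and states the results. Section 3 presents explicit designs, Section 4 returns to the BMI study, and Section 5 concludes. Appendix A contains the assumptions for the bandwidth result, and Appendix B contains the proofs.

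## 2. Methodology

### 2.1. *Brief review: The kernel estimator*

The model is

$$Y_i=X_i'\beta_0(Z_i)+\varepsilon_i,\qquad i=1,\ldots,N, \tag{2.1}$$

with regressors $X_i\in\mathbb R^p$ and covariates $Z_i\in\mathcal D=\prod_{s=1}^r\{0,\ldots,c_s-1\}$. Write $Y=(Y_1,\ldots,Y_N)'$ and $\mu=(X_i'\beta_0(Z_i))_{i\le N}$, and let $X$ be the $N\times p$ design matrix. For $\Theta=(\theta_1,\ldots,\theta_r)'\in[0,1]^r$, we use the version of the Aitchison and Aitken (1976) kernel adopted by Gao et al. (2017):

$$L(Z_i,z,\Theta)=\prod_{s=1}^r\theta_s^{1(Z_{i,s}\ne z_s)},\qquad 0^0=1. \tag{2.2}$$

The estimator and its residual sum of squares are

$$\hat\beta(z)\in\operatorname*{argmin}_b\sum_{i=1}^N L(Z_i,z,\Theta)(Y_i-X_i'b)^2,\qquad RSS(\Theta)=\sum_{i=1}^N\{Y_i-X_i'\hat\beta(Z_i)\}^2. \tag{2.3}$$

Observation $i$ has positive weight in its own group, so its fitted value is unique even if $\hat\beta(Z_i)$ is not. The vector of fitted values is $S_\Theta Y$, where

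$$(S_\Theta)_{ij}=L_{ij}X_i'M_i^{+}X_j,\qquad L_{ij}=L(Z_j,Z_i,\Theta),\qquad M_i=\sum_jL_{ij}X_jX_j',$$

and $+$ denotes the Moore–Penrose inverse. The leverages are $h_i(\Theta)=(S_\Theta)_{ii}$. The pooled residual sum of squares is $RSS_{\rm pool}=\min_b\|Y-Xb\|^2$.

We write $[r]=\{1,\ldots,r\}$ and $z_T=(z_s)_{s\in T}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 2.2. *Comparison with the pooled regression*

The Euler zigzag numbers are defined by

$$\sum_{r\ge0}E_r\frac{x^r}{r!}=\sec x+\tan x .$$

They count alternating permutations and satisfy $E_r\sim2(2/\pi)^{r+1}r!$ [see Stanley (2010)]. We have $E_0=1$, and the next values are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $E_r$ | 1 | 1 | 2 | 5 | 16 | 61 | 272 |
| $E_r^2$ | 1 | 1 | 4 | 25 | 256 | 3721 | 73,984 |

Our main theorem is deterministic and does not assume model (2.1).

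**THEOREM 2.1.** *Consider the estimator (2.3) with the kernel (2.2) and $r\ge1$.*

1. *For all $N$, $p$ and $c_1,\ldots,c_r$, every data set and every $\Theta\in[0,1]^r$,*
$$RSS(\Theta)\le E_r^2\,RSS_{\rm pool}. \tag{2.4}$$
*In particular, $\|I-S_\Theta\|\le E_r$.*
2. *For each $r$, the first statement is false with any constant smaller than $E_r^2$.*

Since (2.4) holds for all $\Theta$ and all designs, it covers data-driven bandwidths. It also covers a refit after variable selection, compared with pooled OLS on the selected regressors. Replacing $Y$ by $\mu$ shows that, at any fixed $\Theta$, the in-sample squared bias $\|(I-S_\Theta)\mu\|^2$ is at most $E_r^2$ times that of pooled OLS.

**REMARK 2.1.** The proof considers the $2^r$ estimators obtained by keeping a subset of the covariates. The main step, Lemma B.1, embeds their residuals in a larger inner product space in which each is exactly orthogonal to its own mixed difference. The constant then arises from inclusion–exclusion. Its combinatorial meaning is classical: $E_r$ is the absolute Möbius number of the Boolean lattice with alternate ranks retained, and this is the largest value over rank selections [Niven (1968), de Bruijn (1970), Sagan, Yeh and Ziegler (1994)]. Our extremal designs realize that rank selection as a regression.

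A covariate with few levels or a small bandwidth can be removed from the count at a small price. For $T\subseteq[r]$, let $L_T$ be the product in (2.2) restricted to $s\in T$.

**COROLLARY 2.1.** *For every data set, every $\Theta\in[0,1]^r$ and every $T\subseteq[r]$,*

$$\begin{aligned}RSS(\Theta)&\le E_{r-|T|}^2\sum_{z_T}\min_b\sum_{i=1}^NL_T(Z_i,z,\Theta)(Y_i-X_i'b)^2\\&\le E_{r-|T|}^2\prod_{s\in T}\{1+(c_s-1)\theta_s\}\;RSS_{\rm pool}.\end{aligned} \tag{2.5}$$

Suppose, for example, that $\beta_0(z)$ depends only on $z_T$. Apply the first inequality to $\mu$ and take $b=\beta_0(z)$. The squared bias is then at most

$$E_{r-|T|}^2\sum_{z_T}\ \sum_{i:Z_{i,T}\ne z_T}L_T(Z_i,z,\Theta)\,[X_i'\{\beta_0(Z_i)-\beta_0(z)\}]^2 .$$

The irrelevant covariates enter only through their number, and the first two leave the bound unchanged. They may depend arbitrarily on the other variables.

The next corollary makes precise the sense in which smoothing is a compromise. Let $\mathbf 0$ and $\mathbf 1$ denote the bandwidth vectors of the separate and the pooled regressions.

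**COROLLARY 2.2.** *In model (2.1), let the design be fixed and let the errors have mean zero and covariance $\sigma^2I$. Put $R(\Theta)=\mathbb E\|S_\Theta Y-\mu\|^2$. Then, for every nonrandom $\Theta\in[0,1]^r$,*

$$R(\Theta)\le E_r^2R(\mathbf 1)+R(\mathbf 0).$$

*No smaller coefficient of $R(\mathbf 1)$ is valid for all such models.*

### 2.3. *The number of regressors*

Let $\Lambda(p,r)$ be the supremum of $RSS(\Theta)/RSS_{\rm pool}$ over all bandwidths and all data sets with at most $p$ regressors, $r$ covariates and $RSS_{\rm pool}>0$. The sample size and the numbers of levels are unrestricted. Theorem 2.1 says that $\Lambda(p,r)$ increases to $E_r^2$ as $p\to\infty$.

**THEOREM 2.2.** *Let $p\ge1$, $r\ge3$ and $K=\binom r{\lfloor r/2\rfloor}$. Then*

$$\max\left\{\frac{K^2}{4(K-1)},\ \frac{\min\{p,E_r^2\}}{400^{r}}\right\}\le\Lambda(p,r)\le\min\{2^{r+2}p,\ E_r^2\}. \tag{2.6}$$

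*Consequently, $\log\Lambda(p,r)$ lies between two positive absolute multiples of $\min\{r+\log p,\ r\log r\}$.*

For fixed $p$, it follows that $\Lambda(p,r)^{1/r}\to2$. Factorial growth therefore cannot occur in local constant regression, or with any fixed number of regressors. Up to factors exponential in $r$, the worst ratio grows linearly in $p$ until it saturates at $E_r^2$.

### 2.4. *Bandwidth selection in growing dimension*

Let $\mathcal T\subset(0,1]^r$ be a compact search set. We consider two selectors $\hat\Theta$, each with its own smoothing matrix $A_\Theta$.

- *Mallows' criterion.* Here $A_\Theta=S_\Theta$, and $\hat\Theta$ minimizes $RSS(\Theta)+2\sigma^2\operatorname{tr}S_\Theta$ over $\mathcal T$, with $\sigma^2$ known.
- *Cross-validation.* Here $(A_\Theta Y)_i=X_i'\hat\beta_{-i}$, where $\hat\beta_{-i}$ is (2.3) at $z=Z_i$ computed without observation $i$. The selector minimizes $CV(\Theta)=N^{-1}\|Y-A_\Theta Y\|^2$ over $\mathcal T$.

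In either case, the loss is $\ell(\Theta)=\|A_\Theta Y-\mu\|^2$.

**THEOREM 2.3.** *Suppose Assumption 1 holds (fixed design of full rank, Gaussian errors and a polynomially bounded signal). For cross-validation, suppose also that Assumption 2 holds (leverages bounded away from one). If $E_r^2\,r\log N=o(p)$ as $N\to\infty$, then*

$$\frac{\ell(\hat\Theta)}{\inf_{\Theta\in\mathcal T}\ell(\Theta)}\to_P1 .$$

For fixed $r$, the growth condition is simply $p/\log N\to\infty$. If $p\ge N^b$ for some $b>0$, it permits $r\le c\log N/\log\log N$ for any $c<b/2$. The number of groups is unrestricted, and groups may be empty or have fewer than $p$ observations.

The argument follows Li (1987) and Arlot and Bach (2009), which require a bound on the norm of the smoothing matrices. The new ingredient is that Theorem 2.1 supplies this bound for every design. The elementary bound $2^{r+2}p$ in (2.6) would not suffice, because the risk may itself be of order $\sigma^2p$.

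## 3. Finite-sample evidence

This section describes three explicit designs. The first two give lower bounds stated above, and the third shows that the product form of the kernel is essential.

*Scenario 1: An intercept only.* Let $r\ge3$, $k=\lfloor r/2\rfloor$, $K=\binom rk$ and $X_i=1$. Place $nK$ observations with response $K-2$ at $z=0$. For each $k$-subset $U$ of $[r]$, add $n(K-2)$ observations of type $U$ with response $-1$. Each of these has level $0$ outside $U$, and in every coordinate of $U$ it has a level shared with no other observation. The overall mean is zero, so

$$RSS_{\rm pool}=nK(K-2)(K-1).$$

Set all bandwidths equal to $\theta$. An observation of type $U$ gives weight $\theta^k$ to the observations at $0$ and to the others of its type. It gives weight at most $\theta^{k+1}$ to those of other types. Let $n\to\infty$ and then $\theta\to0$. Its fitted value tends to

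$$\frac{K(K-2)-(K-2)}{2K-2}=\frac{K-2}2,$$

so its residual tends to $-K/2$. There are $nK(K-2)$ such observations, and hence

$$\Lambda(1,r)\ge\frac{K^2}{4(K-1)}. \tag{3.1}$$

For $r=3$ this is $9/8$. Thus three covariates can produce a negative $R^2=1-RSS(\Theta)/RSS_{\rm pool}$ even in local constant regression.

*Scenario 2: Interactions of alternate orders.* Let $r\ge2$ and $\mathcal D=\{0,\ldots,n-1\}^r$, with one observation in each group. Let $\mathcal I_j$ be the space of interactions of order $j$. It is spanned by the products $\prod_{s\in U}g_s(z_s)$ with $|U|=j$ and each $g_s$ summing to zero. Take as regressors a basis of

$$\bigoplus_{j\in\mathcal J}\mathcal I_j,\qquad \mathcal J=\{j\in[r]:r-j\text{ is odd}\}.$$

Let $Y_i=1$ for all $i$, and let all bandwidths equal $\theta=1/(1+\sqrt n)$. Every pooled residual is $1$. We prove in Appendix B.3 that the kernel residuals are all equal and tend to $E_r$ in absolute value as $n\to\infty$.

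This is a noiseless instance of (2.1) with a single relevant regressor. For even $n$, choose the first regressor to be $(-1)^{z_1+\cdots+z_{r-1}}\in\mathcal I_{r-1}$. Let its coefficient be the same parity function, and set all other coefficients to zero. With this regressor alone, every residual equals

$$1-\left\{\frac{1-\theta}{1+(n-1)\theta}\right\}^{r-1}\in(0,1).$$

Including the spurious regressors therefore multiplies the squared bias by a factor tending to $E_r^2$. In OLS, by contrast, an additional regressor never increases the in-sample squared bias.

Singular group designs are not responsible for this behavior. Append to each group $p$ noiseless observations whose regressors are $\eta$ times the standard basis vectors. Every group then has a design of full rank, and by continuity the original ratio is recovered as $\eta\to0$.

*Scenario 3: An additive kernel.* Let $r=2$, and replace (2.2) by the positive semidefinite kernel

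$$\tfrac12\{1(Z_{i,1}=z_1)+1(Z_{i,2}=z_2)\}.$$

Let $u_0,\ldots,u_{p-1}$ be the standard basis of $\mathbb R^p$, with $p\ge2$. Take the following observations $(Z,X,Y)$:

$$((0,0),u_0,1),\qquad((0,j),u_j,0),\qquad((j,j),u_0-u_j,0),\qquad 1\le j<p .$$

At $z=(0,j)$, the estimator minimizes

$$(1-b_0)^2+(b_0-b_j)^2+2b_j^2+\sum_{l\ne0,j}b_l^2,$$

which gives $b_j=1/5$. Thus $RSS\ge(p-1)/25$, while $0<RSS_{\rm pool}\le1$. For this kernel, no bound free of $p$ exists even with two covariates.

## 4. An application to BMI

The study of Gao et al. (2017) uses sex, age group and ethnicity as covariates, with 2, 4 and 4 levels. The reported bandwidths are 0.1158, 0.1979 and 0.0703. Three is the smallest number of covariates for which smoothing can fit worse than pooling, and Theorem 2.1 bounds the ratio by 4.

Corollary 2.1 gives more. The choice $T=[3]$, which needs only the definition of weighted least squares, gives a bound of about 2.15. Taking $T$ to consist of sex alone and using $E_2=1$, we obtain

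$$RSS(\hat\Theta)\le1.1158\,RSS_{\rm pool}.$$

The same factor bounds the ratio of in-sample squared biases at these bandwidth values. It applies to the full fit and to the post-selection fit, each compared with pooled OLS on the same regressors. With the bandwidth for sex held fixed, it would remain valid if age and ethnicity were divided into any number of categories and given any bandwidths.

## 5. Conclusions with discussions

For the product kernel on $r$ unordered covariates, the worst-case loss of fit relative to pooling is exactly $E_r^2$. Smoothing never worsens the fit with one or two covariates. With more, spurious regressors can increase the bias as well as the variance, which is a further reason to remove them.

Our results concern the unpenalized estimator at the observed design points. The designs that approach $E_r^2$ have many levels and many regressors, and we do not suggest that they are typical. We have not found the exact value of $\Lambda(p,r)$ for finite $p$ and $r\ge3$. Theorem 2.3 also leaves open the case in which $r$ grows quickly, and it says nothing about the consistency of variable selection.

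## APPENDIX A: ASSUMPTIONS

These assumptions are used only in Theorem 2.3. All quantities except $\alpha$ and $\bar h$ may depend on $N$.

**ASSUMPTION 1.**

1. The pairs $(X_i,Z_i)$ are nonrandom, $X$ has rank $p$, and $r\le N$.
2. $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$, and $\|\mu\|\le\sigma N^\alpha$ for a constant $\alpha\ge1$.
3. $\mathcal T$ is a nonempty, nonrandom, compact subset of $(0,1]^r$.

**ASSUMPTION 2.** There is a constant $\bar h<1$ such that $h_i(\Theta)\le\bar h$ for all $i$ and all $\Theta\in\mathcal T$.

The leverages do not involve $Y$, so Assumption 2 can be checked from the design.

## APPENDIX B: PROOFS

### B.1. *Two lemmas*

For vectors $(F_U)_{U\subseteq[r]}$ in a real inner product space, define the mixed differences

$$D_U=\sum_{T\subseteq U}(-1)^{|U\setminus T|}F_T .$$

Call the family *admissible* if $\langle F_U,D_U\rangle=0$ for every nonempty $U$.

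**LEMMA B.1.** *For every data set and every $\Theta\in(0,1)^r$, there is an admissible family with $\|F_\varnothing\|^2=RSS_{\rm pool}$ and $\|F_{[r]}\|^2\ge RSS(\Theta)$.*

**PROOF.** Let $\mathcal V\subseteq\mathbb R^N$ be the column space of $X$. Put $t_s=(1-\theta_s)/\theta_s>0$ and $t_U=\prod_{s\in U}t_s$. Let $J_U(z)$ be the diagonal matrix with entries $1(Z_{i,U}=z_U)$, so that $J_\varnothing=I$. As $z_U$ varies, these matrices are mutually orthogonal projections that sum to $I$. Define

$$W_U(z)=\prod_{s\in U}\{I+t_sJ_{\{s\}}(z)\}=\sum_{T\subseteq U}t_TJ_T(z).$$

Up to a positive scalar, this is the diagonal matrix of the weights $L_U(Z_i,z,\Theta)$. Let $e_U(z)\in\mathbb R^N$ be the full residual vector of the regression with these weights. It depends on $z$ only through $z_U$, and it is characterized by

$$e_U(z)\in Y+\mathcal V,\qquad W_U(z)e_U(z)\perp\mathcal V. \tag{B.1}$$

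For $A\subseteq U$, put

$$\Delta_Ae_U(z)=\sum_{B\subseteq A}(-1)^{|B|}e_{U\setminus B}(z),\qquad\delta_U(z)=\Delta_Ue_U(z).$$

If $U\ne\varnothing$, the coefficients in $\delta_U(z)$ sum to zero, so $\delta_U(z)\in\mathcal V$. Suppressing $z$ and interchanging two sums, we also obtain

$$\begin{aligned}\sum_{A\subseteq U}t_{U\setminus A}J_{U\setminus A}\Delta_Ae_U&=\sum_{B\subseteq U}(-1)^{|B|}\sum_{T\subseteq U\setminus B}t_TJ_T\,e_{U\setminus B}\\&=\sum_{B\subseteq U}(-1)^{|B|}W_{U\setminus B}\,e_{U\setminus B}.\end{aligned} \tag{B.2}$$

By (B.1), this vector is orthogonal to $\mathcal V$.

Now consider arrays $F$ with one entry $F(A,z_A)\in\mathbb R^N$ for each $A\subseteq[r]$ and each value of $z_A$. Give them the inner product

$$\langle F,G\rangle=\sum_{A\subseteq[r]}t_A^{-1}\sum_{z_A}F(A,z_A)'G(A,z_A).$$

Define

$$F_U(A,z_A)=\sum_{z_{U\setminus A}}J_{U\setminus A}(z)\,\Delta_Ae_U(z)\quad\text{if }A\subseteq U,$$

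and $F_U(A,z_A)=0$ otherwise. The only entry of $F_\varnothing$ that can be nonzero is the pooled residual vector. The entry of $F_{[r]}$ at $A=\varnothing$ is $\sum_zJ_{[r]}(z)e_{[r]}(z)=Y-S_\Theta Y$. This proves the two statements about norms.

To compute $D_U$, fix $A\subseteq U$, a value $z_A$ and an observation $i$. Let $z^i\in\mathcal D$ agree with $z_A$ on $A$ and with $Z_i$ elsewhere. For every $T$ with $A\subseteq T\subseteq U$, the $i$th coordinate of $F_T(A,z_A)$ is that of $\Delta_Ae_T(z^i)$. Moreover,

$$\sum_{T:\,A\subseteq T\subseteq U}(-1)^{|U\setminus T|}\Delta_Ae_T(z^i)=\delta_U(z^i).$$

It follows that

$$D_U(A,z_A)=\sum_{z_{U\setminus A}}J_{U\setminus A}(z)\,\delta_U(z).$$

Using the orthogonality of the projections $J_{U\setminus A}(z)$, we conclude that

$$\langle F_U,D_U\rangle=t_U^{-1}\sum_{z_U}\delta_U(z)'\sum_{A\subseteq U}t_{U\setminus A}J_{U\setminus A}(z)\,\Delta_Ae_U(z).$$

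For $U\ne\varnothing$, every term of the outer sum vanishes, because $\delta_U(z)\in\mathcal V$ and (B.2) is orthogonal to $\mathcal V$. ∎

**LEMMA B.2.** *Every admissible family satisfies $\|F_U\|\le E_{|U|}\|F_\varnothing\|$ for all $U$.*

**PROOF.** Let a formal power series $a(x)=\sum_ka_kx^k/k!$ act on families by

$$(a*F)_U=\sum_{T\subseteq U}a_{|U\setminus T|}F_T .$$

Counting intermediate subsets shows that $a*(b*F)=(ab)*F$. Since $D=e^{-x}*F$, the families $G=F-D$ and $H=F+D$ satisfy

$$G=\frac{1-e^{-x}}{1+e^{-x}}*H=\tanh(x/2)*H. \tag{B.3}$$

We have $H_\varnothing=2F_\varnothing$. For $U\ne\varnothing$, admissibility gives $\|H_U\|=\|G_U\|\ge\|F_U\|$.

Write $\tan(x/2)=\sum_k\tau_kx^k/k!$. Then $\tau_0=0$, and $\tau_k$ is the absolute value of the corresponding coefficient of $\tanh(x/2)$. The function $E(x)=\sec x+\tan x$ satisfies $E(x)-1=\tan(x/2)\{E(x)+1\}$. Therefore

$$E_k=2\tau_k+\sum_{j=1}^{k-1}\binom kj\tau_{k-j}E_j,\qquad k\ge1. \tag{B.4}$$

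For $|U|=k\ge1$, (B.3) and the triangle inequality give

$$\|G_U\|\le2\tau_k\|F_\varnothing\|+\sum_{\varnothing\ne T\subsetneq U}\tau_{k-|T|}\|G_T\|.$$

By (B.4) and induction on $k$, we get $\|G_U\|\le E_k\|F_\varnothing\|$. ∎

### B.2. *Proof of Theorem 2.1, part 1, and of Corollary 2.1*

The two lemmas prove (2.4) for $\Theta\in(0,1)^r$. A covariate with $\theta_s=1$ can be deleted. The sequence $E_k$ is nondecreasing, since $E_0=E_1$ and (B.4) gives $E_k\ge kE_{k-1}/2$ for $k\ge2$. Thus (2.4) holds on $(0,1]^r$. It is trivial when there are no covariates.

Now let $T$ contain every $s$ with $\theta_s=0$, and fix $z_T$. Multiply each $(X_i,Y_i)$ by $L_T(Z_i,z,\Theta)^{1/2}$, and apply the estimator to the new data using only the covariates outside $T$. Observations with $Z_{i,T}=z_T$ keep their original values and their original residuals. By the case already proved, the sum of their squared residuals is at most

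$$E_{r-|T|}^2\min_b\sum_iL_T(Z_i,z,\Theta)(Y_i-X_i'b)^2 .$$

Summing over $z_T$ gives the first inequality in (2.5). For the second, take $b$ to be a pooled OLS estimator and use

$$\sum_{z_T}L_T(Z_i,z,\Theta)=\prod_{s\in T}\{1+(c_s-1)\theta_s\}.$$

The choice $T=\{s:\theta_s=0\}$ now proves (2.4) on all of $[0,1]^r$. With this in hand, the same argument proves (2.5) for every $T$. Finally, $RSS_{\rm pool}\le\|Y\|^2$ gives $\|I-S_\Theta\|\le E_r$. ∎

### B.3. *Proof of Theorem 2.1, part 2*

For $r=1$, take $\theta_1=1$. For $r\ge2$, we use Scenario 2. We begin with a reduction that will be needed again.

Let $\mathcal D=\{0,\ldots,n-1\}^r$ with $n\ge2$, and let all bandwidths equal $\theta\in(0,1)$. The spaces $\mathcal I_j$ are invariant under relabeling of levels, so it suffices to study the fit at $z=0$. Normalize the weights $L(\zeta,0,\Theta)$ to a probability distribution on $\zeta\in\mathcal D$, with expectation $\mathbb E_0$. Under this distribution, the indicators $1(\zeta_s=0)$ are independent with mean $q=1/\{1+(n-1)\theta\}$. Define

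$$\phi_U(\zeta)=\prod_{s\in U}\{1(\zeta_s=0)-1/n\},\qquad\Phi_j=\sum_{|U|=j}\phi_U .$$

Then

$$\mathbb E_0\phi_U\phi_T=v^{|U\cap T|}a^{|U\triangle T|},\qquad a=q-\frac1n>0,\qquad v=q\Big(1-\frac2n\Big)+\frac1{n^2}. \tag{B.5}$$

Let $\Gamma$ be the group generated by permutations of the coordinates and permutations of the nonzero levels within a coordinate. Averaging a zero-sum function of $\zeta_s$ over the latter permutations gives a multiple of $\phi_{\{s\}}$. Hence the $\Gamma$-invariant elements of $\mathcal I_j$ are the multiples of $\Phi_j$. If the response and the regression space are $\Gamma$-invariant, then so is the weighted residual vector, because it is unique.

In Scenario 2, the residual vector of the fit at $0$ is therefore $\sum_{j=0}^rd_j\Phi_j$, where $d_0=1$ and $d_j=0$ for $j\in[r]\setminus\mathcal J$. For $|U|\in\mathcal J$, the normal equation against $\phi_U$, divided by $a^{|U|}$, reads

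$$\sum_{T\subseteq[r]}d_{|T|}(v/a)^{|U\cap T|}a^{|T\setminus U|}=0 .$$

Here $q=n^{-1/2}$, so $a\to0$ and $v/a\to1$. The equations converge to

$$\sum_{j=0}^k\binom kjd_j=0,\qquad k\in\mathcal J. \tag{B.6}$$

This system is triangular with unit diagonal in the unknowns $(d_j)_{j\in\mathcal J}$. Hence the $d_j$ converge to its unique solution $d_j^*$. The residual of the observation at $0$ is

$$\sum_{j=0}^r\binom rjd_j(1-1/n)^j\ \longrightarrow\ \sum_{j=0}^r\binom rjd_j^* . \tag{B.7}$$

If $d(x)=\sum_jd_j^*x^j/j!$, then $\sum_j\binom kjd_j^*$ is the coefficient of $x^k/k!$ in $e^xd(x)$. For odd $r$, take $d(x)=\operatorname{sech}x$, so that $e^xd(x)=1+\tanh x$. For even $r$, take $d(x)=1-\tanh x$, so that $e^xd(x)=\operatorname{sech}x$. In both cases $d_0^*=1$, the coefficients indexed by $[r]\setminus\mathcal J$ vanish, and (B.6) holds. The limit in (B.7) is thus $\pm E_r$.

All observations have the same residual, and $RSS_{\rm pool}=N$. Therefore $RSS(\Theta)/RSS_{\rm pool}\to E_r^2$. ∎

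### B.4. *Proof of Corollary 2.2*

Since $M_i\succeq X_iX_i'$, we have

$$h_i=\sup\{(X_i'b)^2:b'M_ib\le1\}\le1,\qquad\sum_jL_{ij}(X_i'M_i^+X_j)^2=h_i. \tag{B.8}$$

As $L_{ij}\le1$ and $M_i(\Theta)\succeq M_i(\mathbf 0)$, it follows that

$$\sum_j(S_\Theta)_{ij}^2\le h_i(\Theta)\le h_i(\mathbf 0)\le1. \tag{B.9}$$

Now $R(\Theta)=\|(I-S_\Theta)\mu\|^2+\sigma^2\|S_\Theta\|_F^2$. The first term is at most $E_r^2R(\mathbf 1)$ by Theorem 2.1. The second is at most $\sigma^2\operatorname{tr}S_{\mathbf 0}\le R(\mathbf 0)$, because $S_{\mathbf 0}$ is an orthogonal projection.

Under (2.1), $S_{\mathbf 0}\mu=\mu$, so $R(\mathbf 0)\to0$ as $\sigma\to0$. For $r\ge2$, sharpness follows from the mean vector of Scenario 2 by letting $\sigma\to0$ and then $n\to\infty$. For $r=1$, take $\theta_1=1$ in any model for which pooled OLS is biased, and let $\sigma\to0$. ∎

### B.5. *Proof of Theorem 2.2*

*Upper bound.* Expand the kernel as

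$$L_{ij}=\sum_{T\subseteq[r]}w_T1(Z_{i,T}=Z_{j,T}),\qquad w_T=\prod_{s\in T}(1-\theta_s)\prod_{s\notin T}\theta_s .$$

Let $h_{T,i}$ be the OLS leverage of observation $i$ within the subsample $\{j:Z_{j,T}=Z_{i,T}\}$. By (B.8), $w_Th_i\le h_{T,i}$. Within each such subsample, the OLS leverages sum to at most $p$. The Cauchy–Schwarz inequality and (B.8) give

$$\|S_\Theta Y\|^2\le\sum_ih_i\sum_jL_{ij}Y_j^2\le\sum_T\sum_jY_j^2\sum_{i:Z_{i,T}=Z_{j,T}}h_{T,i}\le2^rp\|Y\|^2 .$$

Hence $\|I-S_\Theta\|^2\le2^{r+2}p$. Since $S_\Theta X=X$, we may replace $Y$ by its pooled residual, which gives $\Lambda(p,r)\le2^{r+2}p$. The other upper bound is Theorem 2.1.

*Lower bound.* The first lower bound is (3.1). For the second, we first show that

$$\Lambda(r^{2r},r)\ge(r!)^2/36^r,\qquad r\ge1. \tag{B.10}$$

For $r\le2$ this follows from $\Lambda\ge1$. For $r\ge3$, use the setting of Appendix B.3 with $n=r^2$, and choose $\theta$ so that $q=2/n$. Then $a=1/n$ and $1/n\le v\le2/n$.

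Put $r+1$ observations, labeled $j=0,\ldots,r$, in every group. The response is $1$ for label $0$ and $0$ otherwise. The regression space consists of the vectors whose entry at $(\zeta,j)$ is $g_j(\zeta)-g_{j+1}(\zeta)$, where $g_j\in\mathcal I_j$ for $j\in[r]$ and $g_0=g_{r+1}=0$. Such a vector determines $g_1,\ldots,g_r$, so the space has dimension $n^r-1\le r^{2r}$. It is orthogonal to $Y$, so $RSS_{\rm pool}=n^r$.

By the symmetry reduction, the residual vector of the fit at $0$ has entries $d_j\Phi_j(\zeta)-d_{j+1}\Phi_{j+1}(\zeta)$, with $d_0=1$ and $\Phi_{r+1}=0$. The numbers $d_1,\ldots,d_r$ uniquely minimize

$$1+2\sum_{j=1}^rm_jd_j^2-2\sum_{j=1}^rb_jd_{j-1}d_j,\qquad m_j=\mathbb E_0\Phi_j^2,\quad b_j=\mathbb E_0\Phi_{j-1}\Phi_j .$$

By (B.5), $b_j\ge0$. Replacing each $d_j$ by $|d_j|$ cannot increase the objective, so $d_j\ge0$. The first-order conditions then imply $2m_jd_j\ge b_jd_{j-1}$. Again by (B.5),

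$$b_j\ge\binom rj\,j\,v^{j-1}a,$$

$$m_j=\binom rjv^j\sum_l\binom jl\binom{r-j}l\Big(\frac{a^2}v\Big)^l\le\binom rjv^je^{j(r-j)a^2/v}\le\binom rjv^je^{1/4}.$$

Therefore $d_j\ge jd_{j-1}/(4e^{1/4})$. Since $n\ge9$, the residual of the observation with label $r$ in group $0$ is

$$d_r(1-1/n)^r\ge r!\left(\frac{8/9}{4e^{1/4}}\right)^r\ge\frac{r!}{6^r}.$$

The same holds in each of the $n^r$ groups, which proves (B.10).

For general $p$, let $k$ be the largest integer in $[r]$ with $k^{2k}\le p$. The function $\Lambda$ is nondecreasing in both arguments, since an extra covariate can be given bandwidth one. Thus $\Lambda(p,r)\ge(k!)^2/36^k$. If $k=r$, this is at least $E_r^2/400^r$, because $E_r\le r!$. If $k<r$, then

$$p<(k+1)^{2(k+1)}\le e^{2(k+1)}(k+1)^2(k!)^2,$$

and hence

$$\Lambda(p,r)\ge\frac{36p}{r^2(36e^2)^r}\ge\frac p{400^r}.$$

This proves (2.6).

Finally, put $m=\log\min\{p,E_r^2\}$. By (2.6), $|\log\Lambda(p,r)-m|\le6r$. Since $K\ge\max\{3,2^r/(r+1)\}$, we also have $\log\Lambda(p,r)\ge cr$ for an absolute constant $c>0$. Hence $\log\Lambda(p,r)$ is of order $r+m$, which is of order $\min\{r+\log p,\ r\log r\}$. ∎

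### B.6. *Proof of Theorem 2.3*

Rescale so that $\sigma=1$. Constants $C$ depend only on $\alpha$ and $\bar h$. For cross-validation, the Sherman–Morrison formula gives

$$I-A_\Theta=\operatorname{diag}\{(1-h_i)^{-1}\}(I-S_\Theta),$$

so $A_\Theta$ has zero diagonal. Both selectors therefore minimize

$$\mathcal C(\Theta)=\|Y-A_\Theta Y\|^2+2\operatorname{tr}A_\Theta-\|\varepsilon\|^2 .$$

In both cases, Theorem 2.1 gives $\|A_\Theta\|\le CE_r$. Also, $A_\Theta X=X$ gives $\|A_\Theta\|_F^2\ge p$. With $u_\Theta=(I-A_\Theta)\mu$, we thus have

$$\rho(\Theta):=\mathbb E\ell(\Theta)=\|u_\Theta\|^2+\|A_\Theta\|_F^2\ge p .$$

*Discretization.* We use the following form of the theorem of Warren (1968) [see Alon (1995)]. A list of $M\ge r$ real polynomials of degree at most $d$ in $r$ variables has at most $(8edM/r)^r$ sign patterns in $\{-,0,+\}^M$.

By (B.9), the entries of $S_\Theta$ lie in $[-1,1]$. On $(0,1]^r$ they have the form $P_{ij}/Q_i$, where $Q_i=\det M_i>0$ and both polynomials have degree at most $pr$ in $\Theta$. Put $\eta=N^{-\lceil2\alpha+3\rceil}$, and apply Warren's bound to the polynomials $P_{ij}-l\eta Q_i$, with integers $|l|\le1/\eta$. Choose one point for each sign pattern that occurs in $\mathcal T$. This gives a set $\mathcal N\subseteq\mathcal T$ with $\log|\mathcal N|\le Cr\log N$.

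For every $\Theta\in\mathcal T$, some $\Theta^\circ\in\mathcal N$ has the same pattern. The entries of $S_\Theta$ and $S_{\Theta^\circ}$ then differ by at most $\eta$, so $\|A_\Theta-A_{\Theta^\circ}\|_F\le CN\eta$. The event $\|\varepsilon\|\le N$ has probability tending to one. On it, each of $\ell$, $\rho$ and $\mathcal C$ changes by at most $CN^{2\alpha+2}\eta=o(1)$ between $\Theta$ and $\Theta^\circ$.

*Concentration.* Suppressing $\Theta$, we have

$$\ell-\rho=\varepsilon'A'A\varepsilon-\operatorname{tr}A'A-2u'A\varepsilon,\qquad\mathcal C-\ell=2u'\varepsilon-2(\varepsilon'A\varepsilon-\operatorname{tr}A).$$

The Hanson–Wright inequality [Rudelson and Vershynin (2013)] and the Gaussian tail bound give, for a fixed matrix $B$, a fixed vector $w$ and $x>0$,

$$|\varepsilon'B\varepsilon-\operatorname{tr}B+w'\varepsilon|\le C\{(\|B\|_F+\|w\|)\sqrt x+\|B\|x\}$$

with probability at least $1-4e^{-x}$. Both $\|A'A\|_F$ and $\|A'u\|$ are at most $CE_r\sqrt\rho$. Take $x=\log|\mathcal N|+\log N$. By a union bound, with probability tending to one,

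$$|\ell-\rho|+|\mathcal C-\ell|\le C\{E_r\sqrt{\rho x}+E_r^2x\}\quad\text{throughout }\mathcal N .$$

Since $E_r^2x=o(p)$ and $\rho\ge p$, the right side is $o(\rho)$ uniformly. The discretization extends this conclusion to $\mathcal T$, so

$$\sup_{\Theta\in\mathcal T}|\mathcal C(\Theta)/\ell(\Theta)-1|\to_P0 .$$

As $\hat\Theta$ minimizes $\mathcal C$, the theorem follows. ∎
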